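# The Price of Pooling Under a Universal Bayes Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

In domain generalization (DG), a classifier is trained on several distributions and evaluated on a freshly drawn one. When all domains have the same Bayes classifier, Zhu et al. (2025) show that domain metadata cannot lower the Bayes risk, and they attribute any remaining gain to restricted function classes.

We determine how far this conclusion extends to finite samples. For smooth problems with a universal Bayes classifier, we find the minimax excess risk, up to constants, with and without domain information. Every algorithm that pools the data can be polynomially slower than least squares on a single domain. The loss is governed by the product of the sizes of the covariate shift and the posterior shift. For partial metadata, with one example per sampled domain, we prove a dichotomy: either all of the loss is recovered or none of it is, and a linear condition decides which.

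## 1 Introduction

Domain generalization (DG) asks a learner to turn labeled samples from randomly drawn domains into a classifier for a new draw (Blanchard et al., 2011). The simplest approach merges the samples and forgets where they came from. Empirical risk minimization on the merged sample, or *pooling-ERM*, is a notoriously strong baseline (Gulrajani and Lopez-Paz, 2021).

Zhu et al. (2025) offer an explanation. Under posterior drift, metadata $M$ describing the domain lowers the Bayes risk. Under a *universal Bayes classifier* (UBC), where one function of the features is optimal in every domain, they prove two results in the opposite direction:

- The pooled and domain-informed Bayes risks are equal (their Corollary 1).
- The best-in-class risks have the same limit as the function classes grow (their Proposition 2).

Both results concern population risks. To explain the success of pooling, one would like the stronger statement that pooling loses at most a constant factor at every sample size.

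We show that this statement is false, and we find exactly when it holds in a standard smoothness model. The obstruction is that the pooled posterior averages the domain posteriors with weights $\mathbb P(D=d\mid X=x)$. Under UBC this preserves the Bayes label. However, it passes the roughness of the feature densities on to the posterior, so that examples far from the decision boundary say less about its location.

Our contributions are as follows:

- Matching upper and lower bounds for pooled learning under UBC, with no logarithmic gap. They hold for any split of the sample into $N\ge2$ equal-sized training domains, uniformly in the sizes of the two shifts (Theorem 1).
- A necessary and sufficient condition for pooling to be rate-optimal (Corollary 1).
- A characterization of the partial metadata that improve on the pooled rate, when each training domain supplies one example (Theorem 2).
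- An example with a margin condition in which the gap is exponential (Appendix A).

## 2 Literature Review

**Shared optimal classifiers.** The closest finite-sample results are those of Hanneke and Kpotufe (2022) and Hanneke and Xu (2026), for tasks sharing an optimal classifier in a VC class. The former show that pooling-ERM is nearly optimal under Massart noise, and that it does well when a fixed fraction of the sources are close to the target. Both papers give examples where pooling fails because informative sources are rare. In our setting, excess risks in any two domains agree up to a constant factor, two domains suffice, and the lower bound covers every algorithm that uses pooled data. Garg et al. (2021) show that keeping domains apart can help computationally, whereas our separation is statistical.

**Nonparametric classification.** For one distribution, Audibert and Tsybakov (2007) obtain rates from smoothness of the posterior. Mammen and Tsybakov (1999) and Tsybakov (2004) obtain rates from smoothness of the boundary. Our rate with full domain information is that of Audibert and Tsybakov, and is not new. Our pooled rate interpolates between the two theories.

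**Binary response models.** Unknown heteroskedasticity is known to slow the estimation of a linear boundary (Manski, 1975; Chamberlain, 1986; Kim and Pollard, 1990). Horowitz (1992, 1993) introduced the smoothed maximum score estimator and proved its rate optimal, and Feng et al. (2022) treat high dimensions. In dimension one, with shifts of constant size, our pooled exponent has Horowitz's form. Our estimator is a local version of his, with a regression adjustment in the spirit of Robins et al. (1994). Our lower bound must produce the heteroskedasticity by mixing domains that are individually easy, in proportions that are random.

**Privileged information.** Side information available only in training can accelerate learning (Vapnik and Vashist, 2009; Pechyony and Vapnik, 2010). Zhu et al. contrast this effect with their reduction in Bayes risk. We show that under UBC, metadata acts as privileged information, and we compute its value.

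## 3 A Statistical Framework

We use the model of Zhu et al. with labels $Y\in\{-1,1\}$. The domain index $D$ takes values in $\{1,\dots,L\}$, where $L\ge2$, each with positive probability. Two indices may carry the same distribution. The metadata $M$ takes values in any measurable space and is conditionally independent of $(X,Y)$ given $D$. The law $P_{DM}$ is fixed and known.

For training, $N$ pairs $(d_i,m_i)$ are drawn independently from $P_{DM}$, and $n$ examples are drawn independently from each domain $d_i$. The total sample size is $T=Nn$.

Features are written $x=(u,v)\in\mathcal X=[0,1]^{p-1}\times[-\frac12,\frac12]$, with $u$ absent if $p=1$. Domain $d$ has feature density $\mu_d$ and regression function $b_d(x)=\mathbb E[Y\mid X=x,D=d]$. For $a>0$ and $k=\lceil a\rceil-1$, the Hölder norm is
$$
\|f\|_a=\max_{|j|\le k}\sup|\partial^jf|+\max_{|j|=k}\sup_{x\ne x'}\frac{|\partial^jf(x)-\partial^jf(x')|}{|x-x'|^{a-k}} .
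$$
We set $\|f\|_0=\sup|f|$.

**Definition 1 (Smooth UBC Problems).** Fix $\beta>1$, $s\ge0$ and $B\ge4$. For $\kappa,\lambda\in[0,1]$, a problem belongs to $\mathcal U(\kappa,\lambda)$ if there is a function $g:[0,1]^{p-1}\to[-\frac14,\frac14]$ with $\|g\|_\beta\le B$ such that, for all $d,d'$:

1. $b_d(u,g(u))=0$, $\ \partial_vb_d\ge1/B$, and $\|b_d\|_\beta\le B$;
2. $\mu_d\ge1/B$ and $\|\mu_d\|_s\le B$;
3. $\|\mu_d-\mu_{d'}\|_s\le\kappa$ and $\|b_d-b_{d'}\|_\beta\le\lambda$.

Here $\kappa$ measures covariate shift and $\lambda$ measures posterior shift. The posteriors differ only in confidence, since $f^*(x)=\operatorname{sign}(v-g(u))$ is optimal in every domain. Thus UBC holds, and the three Bayes risks of Zhu et al. coincide: $R^*_{\rm pool}=R^*_{\rm DI}=R^*_{\rm full}$.

Throughout, $\lesssim$ and $\asymp$ hide constants depending only on $p,\beta,s,B$ and $P_{DM}$, and $T$ is assumed to exceed such a constant. In particular, $\kappa$ and $\lambda$ may vary with $T$.

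## 4 Risk and Minimax Risk

The excess risk of a classifier $f$ is
$$
\mathcal E(f)=\mathbb E\big[|b_D(X)|\,\mathbf 1_{f(X)\ne f^*(X)}\big]\asymp\int_{\mathcal X}|v-g(u)|\,\mathbf 1_{f(x)\ne f^*(x)}\,dx, \tag{1}
$$
because $\mu_d|b_d|\asymp|v-g(u)|$ for every $d$. We study the minimax value
$$
\inf_{\widehat f}\ \sup_{\mathcal U(\kappa,\lambda)}\mathbb E\,\mathcal E(\widehat f)
$$
over all randomized learners, with no restriction on the function class, in three settings.

**No Domain Information.** The learner receives the $T$ labeled examples in uniformly random order. Pooling-ERM, with any loss and any function class, is such a learner. The minimax value is $\mathcal E^*_{\rm pool}$.

**Partial Domain Information.** The learner receives the $N$ samples separately, with their metadata $m_i$. The minimax value is $\mathcal E^*_{\rm DI}$.

**Full Domain Information.** The learner also receives the indices $d_i$. The minimax value is $\mathcal E^*_{\rm full}$.

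A learner can discard information, so $\mathcal E^*_{\rm pool}\ge\mathcal E^*_{\rm DI}\ge\mathcal E^*_{\rm full}$.

**Remark 1.** If a classifier also reads $(M,D)$ at test time, (1) holds with the integral averaged over $(M,D)$. Up to constants, it therefore performs like a randomized function of $x$. Our lower bounds cover such classifiers, while the classifiers in our upper bounds use only $x$.

## 5 Risk Comparison

All results are expressed through two rates:
$$
r_0=T^{-\frac{2\beta}{2\beta+p}},\qquad
r_1=\left(\frac{(\kappa\lambda)^{1/(s+1)}}{T}\right)^{\frac{2}{2+\frac1{s+1}+\frac{p-1}{\beta}}}.
$$

### 5.1 Pooling vs. Full Domain Information

**Theorem 1 (Price of Pooling).** *For all $N\ge2$, $n\ge1$ and $\kappa,\lambda\in[0,1]$,*
$$
\mathcal E^*_{\rm full}\asymp r_0\qquad\text{and}\qquad\mathcal E^*_{\rm pool}\asymp r_0+r_1 .
$$
*The rate $r_0$ is attained by piecewise polynomial least squares on the most frequent training domain alone.*

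The proof is in Appendices B.3 and B.4. For intuition, the pooled regression function is
$$
\mathbb E[Y\mid X=x]=\mathbb E\,b_D(x)+\frac{\operatorname{Cov}\big(\mu_D(x),b_D(x)\big)}{\mathbb E\,\mu_D(x)} .
$$
The first term is $\beta$-smooth. The second has size $\kappa\lambda$ and may be only $s$-smooth. It vanishes on the boundary, which is worth one extra derivative there. Accordingly, $r_1$ has smoothness $\beta$ in the $p-1$ directions along the boundary, but smoothness $s+1$ across it.

Comparing $r_1$ with $r_0$ gives the finite-sample counterpart of Corollary 1 of Zhu et al.

**Corollary 1.** *Along any sequence with $T\to\infty$ and $N\ge2$, the ratio $\mathcal E^*_{\rm pool}/\mathcal E^*_{\rm full}$ stays bounded if and only if*
$$
\kappa\lambda=O\Big(T^{-\frac{\beta-1-s}{2\beta+p}}\Big).
$$

Pooling is thus rate-optimal if either shift is absent, or if $s\ge\beta-1$. For fixed nonzero shifts and $s<\beta-1$, the sample size needed to reach excess risk $\epsilon$ is multiplied by a factor of order
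$$
\epsilon^{-\frac12\left(\frac1{s+1}-\frac1\beta\right)}
$$
in every dimension. No enlargement of the function class removes this factor.

**Remark 2.** Take $s=0$ and $\kappa=\lambda=1$. The pooled rate is then $T^{-2\beta/(3\beta+p-1)}$, the classical rate for a smooth boundary with no smoothness of the posterior. As $\beta\to\infty$, the pooled exponent tends to $2/3$, while the informed exponent tends to $1$. For $n=1$ and $\beta>p-1$, ERM with the zero-one loss attains the pooled rate (Tsybakov, 2004). In this regime, no pooled method has a better rate than pooling-ERM, yet training on a single domain does.

### 5.2 Gain From Partial Metadata

In general, $M$ does not determine $D$. To measure the value of the metadata alone, we take $n=1$, so that the grouping of examples carries no information.

**Definition 2 (Isolating Metadata).** $M$ is *isolating* if there are a domain $d_0$ and a bounded measurable function $W$ such that
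$$
\mathbb E[W(M)\mid D=d]=\mathbf 1_{d=d_0}\qquad\text{for all }d .
$$

The function $W$ may take negative values, as in unbiased corrections for label noise (Natarajan et al., 2013).

**Theorem 2 (All or Nothing).** *Let $n=1$. For every $P_{DM}$ and all $\kappa,\lambda\in[0,1]$,*
$$
\mathcal E^*_{\rm DI}\asymp\begin{cases}r_0&\text{if $M$ is isolating,}\\ r_0+r_1&\text{otherwise.}\end{cases}
$$

The proof is in Appendix B.5. No fixed form of metadata gives an intermediate rate, and the amount of information in $M$ does not decide the case:

- With two domains, any $M$ that is not independent of $D$ is isolating. A tag that is correct 51% of the time in each domain recovers the full rate.
- If $M$ is a function of $D$, it is isolating exactly when some value of $M$ comes from a single domain. Metadata that narrows a million domains down to a pair gives only the pooled rate.

## 6 Conclusions

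Under UBC, domain information leaves the Bayes risk unchanged but can change the rate at which that risk is approached. For smooth problems, we have found the size of this effect and the metadata that produce it.

Our results assume binary labels and a boundary that is the graph of a function. The pooled estimator is tuned using $\beta$, $s$ and $\kappa\lambda$, and we have not studied adaptation to them. Theorem 2 uses a known $P_{DM}$ and $n=1$. For bounded $N$, the grouping alone yields $r_0$, by training on one group. The range between these two cases remains open.

## Appendix A: A Simple Example

This example shows the mechanism on three points. It also shows that, for discrete features, the gap can be exponential.

**Example 1.** Let $n=1$, let $M=D$ be uniform on $\{1,2\}$, and let $X\in\{-1,0,1\}$. For an unknown $\theta\in\{-\frac16,\frac16\}$, put
$$
b_1(x)=\tfrac14(x-\theta),\qquad b_2(x)=\tfrac34(x-\theta).
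$$
Both domains give mass $\epsilon=1/(2T)$ to $x=0$. At $x=\pm1$, domain $d$ has mass $(1-\epsilon)\big(1+(-1)^d\,2\theta x\big)/2$. UBC holds, every margin $|b_d(x)|$ is at least $1/24$, and the two feature distributions are within a factor of two.

In the pooled distribution, each of $x=\pm1$ has mass $(1-\epsilon)/2$ and
$$
\mathbb E[Y\mid X=x]=\tfrac12(x-\theta)(1+\theta x)=\tfrac12(1-\theta^2)x .
$$
Neither quantity depends on the sign of $\theta$. With probability at least $1/2$, no training example has $x=0$. A pooled learner then mislabels that point with probability $1/2$, on average over $\theta$, at cost $\epsilon/12$. Its worst-case expected excess risk is therefore at least $1/(96T)$.

An informed learner can interpolate within domain 1, since $b_1(0)=(b_1(-1)+b_1(1))/2$. By Hoeffding's inequality, empirical means at $\pm1$ recover all three Bayes labels except with probability $O(e^{-cT})$, for an absolute constant $c>0$.

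## Appendix B: Proofs

### B.1 Notation

Let $\ell=\lceil\beta\rceil-1$ and $\tau=\kappa\lambda$. Define
$$
\delta=\sqrt{\max(r_0,r_1)},\qquad h=1/\lceil\delta^{-1/\beta}\rceil,\qquad t=\min\big\{h,\ (\delta/\tau)^{1/(s+1)}\big\},
$$
with $t=h$ when $\tau=0$. These are the target accuracy for the boundary, the bandwidth along it, and the bandwidth across it. We have $T^{-1/2}\le\delta\le T^{-c}$ for a constant $c>0$, and $\delta/h\to0$ uniformly in $\tau$.

The inequalities $\delta^2\ge r_0$ and $\delta^2\ge r_1$ say, respectively, that
$$
T\delta^{2+\frac{p-1}\beta}\,\delta^{1/\beta}\ge1
\qquad\text{and}\qquad
T\delta^{2+\frac{p-1}\beta}\,(\delta/\tau)^{1/(s+1)}\ge1 .
$$
Consequently,
$$
h^\beta\asymp\delta,\qquad\delta\le t\le h,\qquad\tau t^{s+1}\le\delta,\qquad Th^{p-1}t\,\delta^2\gtrsim1. \tag{2}
$$
If $r_1\ge r_0$, the second inequality is an equality, and so $(\delta/\tau)^{1/(s+1)}\le\delta^{1/\beta}\lesssim h$. In that case,
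$$
\tau t^{s+1}\asymp\delta,\qquad Th^{p-1}t\,\delta^2\asymp1. \tag{3}
$$

Partition $[0,1]^{p-1}$ into cubes $Q$ of side $h$ with centers $u_Q$. Fix a nonzero $C^\infty$ function $\psi$ with values in $[0,1]$ and compact support in $(-\frac12,\frac12)^{p-1}$, and set $\psi_Q(u)=\psi((u-u_Q)/h)$. If $p=1$, there is one $Q$, of measure one, and $\psi_Q=1$.

### B.2 Tools for the Lower Bounds

The first lemma is Assouad's (1983) argument with a continuous prior. The prior does not depend on the vector $\zeta$ below. This will let us choose $\zeta$ after conditioning on the random training domains.

**Lemma 1.** *Let $0\le k\le L$ and $\Omega=\prod_Q[-1,1]^{1+k}$. Suppose each $\omega\in\Omega$ indexes a problem in $\mathcal U(\kappa,\lambda)$ with boundary $g_\omega=G\sum_Q\theta_Q\psi_Q$, where $\theta_Q$ is the first coordinate of block $Q$.*

*Fix $\zeta\in[-1,1]^k$. Call $\omega,\omega'\in\Omega$ neighbors if $\omega'$ is obtained by adding $(1,\zeta)$ to one block of $\omega$. If the laws of the data under any two neighbors are within total variation $3/4$, then every learner has expected excess risk $\gtrsim G^2$ under the uniform prior on $\Omega$.*

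*Proof.* Let $\Lambda_Q(f,\omega)$ be the part of the integral in (1) over $u\in Q$. Suppose $\omega$ and $\omega'$ are neighbors in block $Q$. Every point between their boundaries is mislabeled by $f$ under one of them. Hence
$$
\Lambda_Q(f,\omega)+\Lambda_Q(f,\omega')\ge\tfrac14\int_Q(g_{\omega'}-g_\omega)^2\gtrsim G^2h^{p-1}.
$$
The two laws of the data have common mass at least $1/4$, so
$$
\mathbb E_\omega\Lambda_Q(\widehat f,\omega)+\mathbb E_{\omega'}\Lambda_Q(\widehat f,\omega')\gtrsim G^2h^{p-1}.
$$
The set of $\omega$ whose translate $\omega'$ lies in $\Omega$ has prior mass at least $2^{-1-k}$, and translation preserves volume. The prior average of $\mathbb E_\omega\Lambda_Q(\widehat f,\omega)$ is therefore $\gtrsim G^2h^{p-1}$. Sum over the $h^{-(p-1)}$ cubes. ∎

**The hard family.** Assume $r_1\ge r_0$. Fix an odd $C^\infty$ function $\phi$ with $\phi(w)=1/w$ for $|w|\ge1$. All its derivatives are bounded. Choose slopes $a_d$ with $|a_d-\frac12|\le\lambda/32$. For constants $c_1,c_2\in(0,1]$, put
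$$
A=c_1\kappa t^s,\qquad G=c_2\lambda tA .
$$
For $\omega=(\theta_Q,\varepsilon_{Q,1},\dots,\varepsilon_{Q,L})_Q\in\Omega$, define
$$
g=G\sum_Q\theta_Q\psi_Q,\qquad b_d=a_d\,(v-g(u)),\qquad\mu_d=1+A\,\phi(v/t)\sum_Q\varepsilon_{Q,d}\,\psi_Q(u). \tag{4}
$$

Each $\mu_d$ integrates to one because $\phi$ is odd. The bumps have disjoint supports and $t\le h$, so scaling gives
$$
\|g\|_\beta\lesssim Gh^{-\beta}\lesssim c_1,\qquad\|\mu_d-1\|_s\lesssim At^{-s}=c_1\kappa .
$$
Fix $c_1$ so that $\|g\|_\beta\le1/4$ and $\|\mu_d-1\|_s\le\kappa/50$. Then $\|v-g\|_\beta\le5/4$, and (4) belongs to $\mathcal U(\kappa,\lambda)$.

Moreover, $|b_d|\le1/2$ and $|b_d-b_{d'}|\le3/64$. The joint densities $P_{\omega,d}(x,y)=\mu_d(x)(1+yb_d(x))/2$ thus satisfy
$$
P_{\omega,d}\ge\frac15,\qquad\frac{P_{\omega,d}}{P_{\omega,d'}}\le\frac{51}{49}\cdot\frac{35}{32}<\frac65. \tag{5}
$$

For a probability vector $\alpha$, write $P^\alpha_\omega=\sum_d\alpha_dP_{\omega,d}$. The next lemma shows that a change in the densities can hide a displacement of the boundary.

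**Lemma 2 (Cancellation).** *Suppose that*
$$
\sum_d\alpha_d\zeta_d=0,\qquad\sum_d\alpha_da_d\zeta_d=c_2\lambda\sum_d\alpha_da_d . \tag{6}
$$
*Then all neighbors satisfy $\mathrm{KL}(P^\alpha_{\omega'}\,\|\,P^\alpha_\omega)\le C_0c_2^2/T$, where the constant $C_0$ does not depend on $c_2$, $\alpha$ or $\zeta$.*

*Proof.* Write $P^\alpha_\omega=(\mu+y\nu)/2$, where $\mu=\sum_d\alpha_d\mu_d$ and $\nu=\sum_d\alpha_d\mu_db_d$. Primes refer to $\omega'$, which differs from $\omega$ in block $Q$. The first equation of (6) gives $\mu'=\mu$. Also, $\nu'=\nu$ for $u\notin Q$.

Put $\bar a=\sum_d\alpha_da_d$, $\ S=\sum_d\alpha_da_d\varepsilon_{Q,d}$ and $w=v/t$. For $u\in Q$, the second equation of (6) gives
$$
\nu=(v-g)\big(\bar a+AS\psi_Q\phi(w)\big),\qquad
\nu'=(v-g')\big(\bar a+A(S+c_2\lambda\bar a)\psi_Q\phi(w)\big).
$$
Since $g'=g+G\psi_Q$ and $c_2\lambda A=G/t$,
$$
\nu'-\nu=G\psi_Q\Big[\bar a\,\big(w\phi(w)-1\big)-\big(\bar a\,g'/t+AS\psi_Q\big)\phi(w)\Big].
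$$
We have $|g'|\le G\le t$ and $|AS|\le1$, and $w\phi(w)=1$ for $|w|\ge1$. Hence $|\nu'-\nu|\lesssim G\min(1,t/|v|)$.

Bound the KL divergence by the $\chi^2$ divergence. Using (5), $G\le c_2\delta$ and (3), we obtain
$$
\mathrm{KL}\lesssim\int(\nu'-\nu)^2\lesssim G^2h^{p-1}t\lesssim c_2^2/T .\qquad∎
$$

A pooled sample is not i.i.d. when $n>1$. The following elementary lemma handles this. Han and Niles-Weed (2024) study such comparisons in much greater generality.

**Lemma 3 (Shuffling).** *Let $P_1,P_2$ be densities whose ratio lies in $[5/6,6/5]$. Draw $T_1$ points from $P_1$ and $T_2=T-T_1$ points from $P_2$, independently, and shuffle them. Put $\alpha_i=T_i/T$. If $\sigma^2=T\alpha_1\alpha_2$ exceeds an absolute constant, the resulting law is within total variation $1/4$ of $(\alpha_1P_1+\alpha_2P_2)^{\otimes T}$.*

*Proof.* Let $(I_k,Z_k)_{k\le T}$ be i.i.d., with $I_k\sim\alpha$ and $Z_k\sim P_{I_k}$. Let $S=\#\{k:I_k=1\}$. The shuffled law is the law of $Z$ given $S=T_1$. Its density with respect to the product law is $\mathbb P(S=T_1\mid Z)/\mathbb P(S=T_1)$.

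Given $Z$, the $I_k$ are independent and $\mathbb P(I_k=i\mid Z)\ge\frac56\alpha_i$. The conditional variance of $S$ is therefore at least $\frac{25}{36}\sigma^2$. A Bernoulli variable of variance $V$ has characteristic function of modulus at most $\exp(-V(1-\cos w))$. Fourier inversion and Laplace's method give, as $\sigma\to\infty$,
$$
\mathbb P(S=T_1\mid Z)\le\frac1{2\pi}\int_{-\pi}^{\pi}\exp\!\Big(-\tfrac{25}{36}\sigma^2(1-\cos w)\Big)dw=\frac{6/5+o(1)}{\sigma\sqrt{2\pi}} .
$$
By Stirling's formula, $\mathbb P(S=T_1)=(1+o(1))/(\sigma\sqrt{2\pi})$. The density is thus at most $5/4$ for large $\sigma$, which proves the claim. ∎

### B.3 Proof of Theorem 1: Lower Bounds

**The bound $\mathcal E^*_{\rm full}\gtrsim r_0$.** Use the scales of B.1 with $\tau=0$, so that $\delta^2=r_0$ and $Th^p\delta^2\asymp1$. Let $\phi_0$ be a smooth function with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Give every domain the uniform density and the regression function
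$$
b=\tfrac12\big(v-g(u)\,\phi_0(v/h)\big),\qquad g=c\,\delta\sum_Q\theta_Q\psi_Q .
$$
For a small constant $c$, this problem lies in $\mathcal U(0,0)$ and has boundary $g$. The examples are i.i.d. and independent of the $(d_i,m_i)$.

Adding one to a coordinate $\theta_Q$ changes $b$ by at most $c\delta$ on a set of volume $2h^p$. The KL divergence between the two samples is thus $\lesssim Tc^2\delta^2h^p\lesssim c^2$. For small $c$, Pinsker's inequality and Lemma 1 with $k=0$ give the bound.

**The bound $\mathcal E^*_{\rm pool}\gtrsim r_1$.** We may assume $r_1\ge r_0$. Use (4) with two domains and slopes $a_1=\frac12-\frac\lambda{32}$ and $a_2=\frac12+\frac\lambda{32}$. Let domains $3,\dots,L$ be copies of domain 2.

Let $\alpha_1$ be the fraction of $d_1,\dots,d_N$ that equal 1, and let $\alpha_2=1-\alpha_1$. Put $c_0=\mathbb P(D=1)\,\mathbb P(D\ne1)/4$. Since $N\ge2$,
$$
\mathbb E[\alpha_1\alpha_2]=4c_0(1-1/N)\ge2c_0 .
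$$
The event $\alpha_1\alpha_2\ge c_0$ therefore has probability at least $c_0$.

Condition on any value of $\alpha$ in this event, and set
$$
\zeta=16c_2\,(\alpha_1a_1+\alpha_2a_2)\,\big(-1/\alpha_1,\ 1/\alpha_2\big).
$$
This vector satisfies (6), and it lies in $[-1,1]^2$ if $c_2\le c_0/16$. Fix such a $c_2$ that also satisfies $C_0c_2^2\le1/8$.

For any two neighbors, Lemma 2 and Pinsker's inequality place $(P^\alpha_\omega)^{\otimes T}$ and $(P^\alpha_{\omega'})^{\otimes T}$ within total variation $1/4$. By (5) and Lemma 3, each is within $1/4$ of the corresponding conditional law of the pooled data. The two conditional laws are thus within $3/4$.

Lemma 1 and (3) now bound the conditional average excess risk below by a constant times $G^2\asymp r_1$. The prior does not depend on $\alpha$, and the law of $\alpha$ does not depend on $\omega$. Averaging over $\alpha$ completes the proof. ∎

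### B.4 Proof of Theorem 1: Upper Bounds

We use the following consequence of Rosenthal's inequality. If $Z_1,\dots,Z_T$ are independent, $|Z_k|\lesssim1$, $\mathbb P(Z_k\ne0)\lesssim a$ and $Ta\gtrsim1$, then for each fixed $j\ge2$,
$$
\mathbb E\Big|\frac1{Ta}\sum_k(Z_k-\mathbb EZ_k)\Big|^j\lesssim(Ta)^{-j/2}. \tag{7}
$$
We also use the equivalence of norms on polynomials of degree at most $\ell$, after rescaling a cube to unit size.

Partition $\mathcal X$ into cubes $C$ of side $h$, each lying over some $Q$. Let $\mathcal P$ be the set of polynomials in $x$ of degree at most $\ell$ with coefficients bounded by a constant $B'$. Take $B'$ large enough to include all degree-$\ell$ Taylor polynomials of functions with $\|\cdot\|_\beta\le B$.

**Lemma 4 (Local Least Squares).** *Let $(X_k,Y_k,W_k)_{k\le T}$ be independent, where $|W_k|\lesssim1$ and each $X_k$ has density at most $B$. Suppose that, for all bounded $H$,*
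$$
\frac1T\sum_k\mathbb E[W_kH(X_k)]=\int H\mu,\qquad\frac1T\sum_k\mathbb E[W_kY_kH(X_k)]=\int H\,(\mu b+\Delta),
$$
*where $1/B\le\mu\le B$ and $\|b\|_\beta\le B$. Let $F_C$ be the Taylor polynomial of $b$ at the center of $C$, and let $\widehat F_C$ minimize $\sum_{X_k\in C}W_k(Y_k-F(X_k))^2$ over $F\in\mathcal P$.*

*Then there are an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\lesssim1/T$, and variables $\xi_C\ge0$ with $\mathbb E\xi_C^j\lesssim\delta^j$ for each fixed $j\ge2$, such that on $\mathcal A$, for all $C$,*
$$
\sup_C|\widehat F_C-F_C|\lesssim\delta+\sup_C|\Delta|+\xi_C .
$$

*Proof.* Let $\Phi_C$ be the vector of an orthonormal basis of the polynomials of degree at most $\ell$, under the uniform probability on $C$. It is bounded on $C$ by a constant. Define
$$
\Gamma_C=\frac1{Th^p}\sum_{X_k\in C}W_k\Phi_C(X_k)\Phi_C(X_k)^\top,\qquad
S_C=\frac1{Th^p}\sum_{X_k\in C}W_k\Phi_C(X_k)\big(Y_k-F_C(X_k)\big).
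$$
We have $\mathbb E\Gamma_C\succeq I/B$. By (2), $Th^p\gtrsim\delta^{-2}\ge T^{2c}$, and there are $O(T)$ cubes. Bernstein's inequality for each entry and a union bound give $\Gamma_C\succeq I/(2B)$ for all $C$, except with probability $O(1/T)$. Call this event $\mathcal A$.

Write $\widehat F_C-F_C=z^\top\Phi_C$. Comparing the objective at $\widehat F_C$ and at $F_C$ gives $z^\top\Gamma_Cz\le2z^\top S_C$. Hence $|z|\le4B|S_C|$ on $\mathcal A$. Finally, $|\mathbb ES_C|\lesssim h^\beta+\sup_C|\Delta|$, and (7) applies to $\xi_C=|S_C-\mathbb ES_C|$. ∎

**The bound $\mathcal E^*_{\rm full}\lesssim r_0$.** Use the scales with $\tau=0$, and condition on $d_1,\dots,d_N$. The most frequent domain $d$ supplies $T_d\ge T/L$ examples. Give these the weight $T/T_d$, and give the others weight zero. Lemma 4 applies with $(\mu,b,\Delta)=(\mu_d,b_d,0)$.

Predict $\operatorname{sign}\widehat F_C$ on $C$. On $\mathcal A$, a point $x\in C$ is mislabeled only if $|v-g(u)|\lesssim\delta+\xi_C$. By Markov's inequality, this has probability $\lesssim\min(1,\delta^3/|v-g(u)|^3)$. By (1), the expected excess risk is
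$$
\lesssim\int_{\mathbb R}|w|\min(1,\delta^3/|w|^3)\,dw+1/T\lesssim\delta^2=r_0 .
$$

**The bound $\mathcal E^*_{\rm pool}\lesssim r_0+r_1$.** We may assume $s\le\beta-1$. Otherwise, replace $s$ by $\beta-1$. This changes the norm bounds only by constants, and $r_1\le r_0$ both before and after.

Condition on $d_1,\dots,d_N$, and let $\alpha$ be their empirical distribution. Our estimator is symmetric in the examples $(X_k,Y_k)$, where $X_k=(U_k,V_k)$. We may therefore ignore the shuffle and treat them as independent. Bars denote $\alpha$-averages over $d$.

Write $b_d=(v-g(u))\,a_d$, where now
$$
a_d(u,v)=\int_0^1\partial_vb_d\big(u,\,g(u)+w(v-g(u))\big)\,dw\in[1/B,B].
$$
For each $u$, differentiation under the integral gives $\|a_d(u,\cdot)\|_{\beta-1}\lesssim1$ and $\|(a_d-\bar a)(u,\cdot)\|_{\beta-1}\lesssim\lambda$. Put $e=\sum_d\alpha_d(\mu_d-\bar\mu)(a_d-\bar a)$. Then
$$
\sum_d\alpha_d\mu_db_d=\bar\mu\bar b+(v-g)e,\qquad\|e(u,\cdot)\|_s\lesssim\tau,\qquad\bar\mu\bar a+e=\sum_d\alpha_d\mu_da_d\in[B^{-2},B^2]. \tag{8}
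$$
Compute the polynomials $\widehat F_C$ of Lemma 4 with unit weights. The lemma applies with $(\mu,b,\Delta)=(\bar\mu,\bar b,(v-g)e)$.

*The estimator.* Fix a $C^\infty$ kernel $K$ supported in $[-1,1]$ with $\int K=1$. If $s=0$, take $K\ge0$. If $s>0$, require $\int w^jK(w)\,dw=0$ for $1\le j\le2\ell$.

We estimate $g$ separately on each $Q$. Let $\mathcal Q$ be the set of polynomials $q(u)$ of degree at most $\ell$, with coefficients bounded by $B'$ and with $|q|\le3/8$ on $Q$. Let $\Phi(u)\in\mathbb R^J$ be an orthonormal basis of the polynomials of degree at most $\ell$, under the uniform probability on $Q$. For $q\in\mathcal Q$ and $F\in\mathcal P$, define
$$
\Psi(q,F)=\frac1{Th^{p-1}t}\sum_{U_k\in Q}\Phi(U_k)\,K\!\Big(\frac{V_k-q(U_k)}t\Big)\Big[Y_k-F(U_k,V_k)+F\big(U_k,q(U_k)\big)\Big].
$$
Let $C(q)$ be the cube containing $(u_Q,q(u_Q))$. Choose $\widehat q\in\mathcal Q$ to minimize $|\Psi(q,\widehat F_{C(q)})|$ to within $\delta$, and predict $\operatorname{sign}(v-\widehat q(u))$ for $u\in Q$.

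Let $q^*\in\mathcal Q$ be the Taylor polynomial of $g$ at $u_Q$, so that $|q^*-g|\lesssim\delta$ on $Q$. Let $\rho(q)$ be the $L^2$ norm of $q-q^*$ under the uniform probability on $Q$. By (1), it suffices to prove $\mathbb E\rho(\widehat q)^2\lesssim\delta^2$.

*Step 1: the mean.* Let $\overline\Psi(q,F)$ be the expectation of $\Psi(q,F)$ for fixed arguments, and let $C=C(q)$. It equals the average over $u\in Q$ of $\Phi(u)\int K(w)I(u,w)\,dw$. Suppressing $u$ and writing $v=q+tw$, (8) gives
$$
I=(q-g)\big[\bar\mu(v)\bar a(q)+e(v)\big]+tw\,e(v)+\bar\mu(v)\big[(\bar b-F)(v)-(\bar b-F)(q)\big].
$$
We integrate the three terms against $K$.

- The bracket in the first term is $(\bar\mu\bar a+e)(v)+o(1)$, uniformly. Its integral $\gamma(u)$ lies in $[\frac12B^{-2},2B^2]$ for large $T$. This follows from (8), using $K\ge0$ if $s=0$ and Hölder continuity in $v$ if $s>0$.

- The second term contributes $O(\tau t^{s+1})=O(\delta)$. For $s=0$ this is immediate. For $s>0$, expand $e(q+tw)$ to degree $\lceil s\rceil-1$ in $w$. The remainder is $O(\tau t^s)$, and $K$ annihilates $w$ times the polynomial part.

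- In the third term, all points involved are within $O(h)$ of $C$, because $q$ has bounded derivatives and $t\le h$. Replacing $\bar b$ by $F_C$ therefore costs $O(\delta)$. The bracket becomes a polynomial in $w$ of degree at most $\ell$, with no constant term and of size $O\big((t/h)\sup_C|F-F_C|\big)$. If $s>0$, then $K$ annihilates its product with the degree-$(\lceil s\rceil-1)$ Taylor polynomial of $\bar\mu(q+tw)$, whose remainder is $O(t^s)$. If $s=0$, then $\bar\mu$ itself is $O(t^s)$.

Together, these give
$$
\overline\Psi(q,F)=\operatorname*{avg}_Q\big[\gamma\,(q-q^*)\,\Phi\big]+O\Big(\delta+\frac{t^{s+1}}h\sup_C|F-F_C|\Big). \tag{9}
$$
The leading term has norm at least $\rho(q)/(2B^2)$. To see this, take its inner product with the coefficient vector of $q-q^*$.

On $C(q)$ we have $|v-g|\lesssim h+\rho(q)$, and hence $|\Delta|\lesssim\tau(h+\rho(q))$. By Lemma 4 and (2), on $\mathcal A$ the error term in (9) at $F=\widehat F_{C(q)}$ is
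$$
O\big(\delta+\xi_{C(q)}+\rho(q)\,\delta/h\big). \tag{10}
$$

*Step 2: the fluctuation.* We claim that there is a variable $\Xi$ with $\mathbb E\,\Xi^4\lesssim\delta^4$ such that, for all $q\in\mathcal Q$ and $F\in\mathcal P$,
$$
|\Psi(q,F)-\overline\Psi(q,F)|+\xi_{C(q)}\le\Xi\,\big(1+\rho(q)/t\big)^{1/2}. \tag{11}
$$

Since $\Psi$ is affine in $F$ and the coefficients of $F$ are bounded, it suffices to treat $F=0$ and each monomial, one coordinate of $\Psi$ at a time. Write $q=q^*+tz^\top\Phi$, so that $|z|=\rho(q)/t$. Let $Z(z)$ be the resulting centered process. Extend it by the same formula to every unit lattice cube $i+[0,1]^J$ that meets the parameter set.

On these cubes, each summand and its gradient in $z$ are bounded by a constant. For fixed $z$, they vanish outside an event of probability $O(h^{p-1}t)$. With $j=2J+4$, (7) and (2) give
$$
\mathbb E|Z(z)|^j+\mathbb E|\nabla Z(z)|^j\lesssim\delta^j .
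$$
For $j>J$, the Sobolev inequality on a unit cube of $\mathbb R^J$ states that $\sup|Z|^j\lesssim\int(|Z|^j+|\nabla Z|^j)$. Summing over the lattice cubes,
$$
\mathbb E\sup_z\frac{|Z(z)|^j}{(1+|z|)^{j/2}}\lesssim\delta^j\sum_{i\in\mathbb Z^J}(1+|i|)^{-j/2}\lesssim\delta^j .
$$

Next, number the cubes over $Q$ consecutively as $C_i$, with $C_0=C(q^*)$. If $C(q)=C_i$, then $|i|\lesssim1+\rho(q)/h\le1+\rho(q)/t$. The same summation gives
$$
\mathbb E\max_i\frac{\xi_{C_i}^j}{(1+|i|)^{j/2}}\lesssim\delta^j .
$$
This proves (11). Because (11) is uniform in $F$, it applies to the data-dependent $\widehat F_{C(q)}$.

*Step 3: conclusion.* Work on $\mathcal A$. At $q=q^*$, (9)–(11) give $|\Psi(q^*,\widehat F_{C(q^*)})|\lesssim\delta+\Xi$. By the choice of $\widehat q$, the same bound holds at $\widehat q$. Applying (9)–(11) there, with $\widehat\rho=\rho(\widehat q)$, yields
$$
\widehat\rho\lesssim\delta+\Xi\,(1+\widehat\rho/t)^{1/2}+\widehat\rho\,\delta/h .
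$$
The last term is absorbed because $\delta/h\to0$. Hence $\widehat\rho\lesssim\delta+\Xi+\Xi^2/t$. Off $\mathcal A$, we have $\widehat\rho\le1$. Since $t\ge\delta\ge T^{-1/2}$,
$$
\mathbb E\widehat\rho^{\,2}\lesssim\delta^2+\delta^4/t^2+1/T\lesssim\delta^2 .
$$
All constants are uniform in $d_1,\dots,d_N$, which completes the proof. ∎

### B.5 Proof of Theorem 2

Theorem 1 gives $r_0\lesssim\mathcal E^*_{\rm DI}\lesssim r_0+r_1$. One bound remains in each case.

**Isolating metadata.** Give example $k$ the weight $W_k=W(M_k)/\mathbb P(D=d_0)$. Since $M$ and $(X,Y)$ are conditionally independent given $D$,
$$
\mathbb E[W_kH(X_k,Y_k)]=\mathbb E[H(X,Y)\mid D=d_0]
$$
for all bounded $H$. Lemma 4, which allows negative weights, applies with $(\mu,b,\Delta)=(\mu_{d_0},b_{d_0},0)$. The argument for $\mathcal E^*_{\rm full}$ in B.4 then gives $\mathcal E^*_{\rm DI}\lesssim r_0$.

**Non-isolating metadata.** We may assume $r_1\ge r_0$. Give $\mathbb R^L$ the inner product $\langle z,z'\rangle=\mathbb E[z_Dz'_D]$. Let $\mathcal V$ be the subspace of vectors $(\mathbb E[W(M)\mid D=d])_d$ with $W$ bounded. Then
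$$
\mathcal V^\perp=\{z:\mathbb E[z_D\mid M]=0\ \text{almost surely}\}.
$$
By assumption, $\mathcal V$ contains no coordinate vector. Each set $\mathcal V^\perp\cap\{z_d=0\}$ is therefore a proper subspace of $\mathcal V^\perp$. A real vector space is not a finite union of proper subspaces, so some $z\in\mathcal V^\perp$ has no zero coordinate. Scale it so that $\min_d|z_d|=1$.

Use the family (4) with
$$
a_d=\frac{z_d}{2(z_d-\vartheta)},\qquad\vartheta=\frac\lambda{32},\qquad\zeta=32c_2z .
$$
These slopes are admissible, since $|a_d-\frac12|=\vartheta/(2|z_d-\vartheta|)\le\vartheta$. They satisfy $a_dz_d=z_d/2+\vartheta a_d$, and so
$$
\mathbb E[\zeta_D\mid M]=0,\qquad\mathbb E[a_D\zeta_D\mid M]=c_2\lambda\,\mathbb E[a_D\mid M].
$$
Thus one vector $\zeta$ satisfies (6) for almost every $m$, with $\alpha(m)=\mathbb P(D=\cdot\mid M=m)$.

Fix $c_2$ so that $\zeta\in[-1,1]^L$ and $C_0c_2^2\le1/8$. The law of the metadata does not depend on $\omega$. Given the metadata, the $T$ examples are independent with laws $P_\omega^{\alpha(m_k)}$. By Lemma 2 and the chain rule, the laws of the data under any two neighbors have KL divergence at most $1/8$. Pinsker's inequality and Lemma 1 give $\mathcal E^*_{\rm DI}\gtrsim G^2\asymp r_1$. ∎
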